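\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[algoruled,vlined]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\| #1 \|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Beyond the Analytic Gaussian Mechanism:\\ Finite-Dimensional Calibration and Optimal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic Gaussian mechanism of Balle and Wang adds the least Gaussian noise that makes a query with bounded $L_2$ sensitivity $(\eps,\delta)$-differentially private. It was recently shown to be optimal to first order among additive mechanisms, when $\delta$ is small and fixed and the dimension $d$ tends to infinity, but no rate was given. We study the least worst-case mean squared error of \emph{any} private mechanism. We give a $d$-dimensional version of the Balle--Wang calibration equation whose solution determines this error within an explicit factor $1+O((1+\eps)/d)$. The result holds for all $d\ge2$, $\eps\le d-1$ and $\delta\le 0.01/(1+\eps)$, and the factor does not depend on $\delta$. It implies that for fixed $\eps>0$ the optimal error is asymptotic to $(d/\eps)^2(1-\delta^{2/d})$ as $d\to\infty$ and $\delta\to0$ at any relative rate. For every fixed $\eps\ge0$ and $\delta\in(0,1)$ we then determine the optimal error, which is of order $d$, up to an additive $o(1)$, and we give noise distributions that attain it.
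\end{abstract}

\section{Introduction}

Many differentially private (DP) algorithms rest on a single operation, the release of a vector in $\R^d$ whose $L_2$ sensitivity is bounded. The usual way to perform it is to add Gaussian noise, and \citet{BW} found the exact variance that this requires. Their theorem optimizes the scale of one distribution. It leaves open how much can be saved with another distribution, or with a mechanism that does not add noise at all.

Some savings are possible. \citet{JKY} calibrated the $\ell_2$ mechanism numerically and observed that it beats the Gaussian mechanism in low dimension. \citet{WBP} found further numerical gains in a larger family. They also proved the sharpest converse that we know of: for fixed $\eps$ and fixed, sufficiently small $\delta$, the advantage of any additive noise over the Gaussian disappears to first order as $d\to\infty$. They left finite-dimensional rates as an open problem. This paper solves that problem in two ways, and both apply to arbitrary mechanisms.

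The first result, in Section~\ref{sec:finite}, is a calibration equation in which the Gaussian cumulative distribution function (CDF) is replaced by the CDF of one coordinate of a random unit vector. Its solution $r$ gives a lower bound $r^2$ on the worst-case error of every private mechanism. It also calibrates a mechanism whose error is about $(1+(3+\eps)/d)\,r^2$. The Balle--Wang equation is the limit $d\to\infty$. For $d=100$ and $\eps=1$, the optimal error is determined within $4.2\%$ for all $\delta\le0.005$.

The second result, in Section~\ref{sec:second}, is the exact second-order term. Take sensitivity one and let $\sigma^2$ be the variance of the analytic Gaussian mechanism, so that its error is $d\sigma^2$. For $\delta$ up to an explicit threshold $\delta_\star(\eps)$, we show that the optimal error is
\[
d\sigma^2-\frac{\sigma^2}{2}\left(2\eps\sigma-\sqrt{\eps^2\sigma^2+3-\frac1{4\sigma^2}}\right)^2+o(1) \enspace.
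\]
Above the threshold the leading term changes too, and we find both terms there as well. We begin in Section~\ref{sec:limits} by describing where Gaussian noise is wasteful. Section~\ref{sec:num} evaluates the formulas at typical parameters.

\section{Limitations of the Analytic Gaussian Mechanism}\label{sec:limits}

Consider a set of inputs $\X$ with a symmetric relation $\simeq$. A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(x)\in E]\le e^\eps\,\Pr[M(x')\in E]+\delta$ for all $x\simeq x'$ and all measurable $E$. A query $f:\X\to\R^d$ has sensitivity $\Delta=\sup_{x\simeq x'}\norm{f(x)-f(x')}$, and the \emph{error} of $M$ on $f$ is $\sup_x\E\norm{M(x)-f(x)}^2$. Errors scale with $\Delta^2$, so we take $\Delta=1$. Throughout, $d\ge2$, $\eps\ge0$ and $\delta\in(0,1)$.

Write $\Phi$ and $\phi$ for the standard normal CDF and density. Put $g(0)=1$ and
\[
g(v)=\Phi\left(\frac1{2\sqrt v}-\eps\sqrt v\right)-e^\eps\,\Phi\left(-\frac1{2\sqrt v}-\eps\sqrt v\right),\qquad v>0 \enspace.
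\]

\begin{theorem}[\citealp{BW}]\label{thm:BW}
If $f$ has sensitivity one, then $f(x)+\cN(0,vI)$ is $(\eps,\delta)$-DP if and only if $g(v)\le\delta$.
\end{theorem}

We reserve $\sigma^2$ for the solution of $g(\sigma^2)=\delta$. Our benchmark $V_d(\eps,\delta)$ is the infimum of the numbers $V$ such that every $\R^d$-valued query of sensitivity at most one has an $(\eps,\delta)$-DP mechanism with error at most $V$. Theorem~\ref{thm:BW} gives $V_d\le d\sigma^2$.

Call a random vector $Z$ \emph{$(\eps,\delta)$-admissible} if $\Pr[Z+u\in E]\le e^\eps\,\Pr[Z\in E]+\delta$ for all Borel sets $E$ and all $\norm u\le1$. Adding such a vector makes any query of sensitivity one private. The \emph{vector sum} query maps a finite multiset of points of the unit ball to its sum, with neighbours obtained by adding or removing a point. A standard averaging argument shows that this query is the hardest one.\footnote{All proofs are in Appendix~\ref{app:proofs}.}

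\begin{lemma}\label{lem:reduce}
If an $(\eps,\delta)$-DP mechanism has error $V<\infty$ on the vector sum query, then some spherically symmetric $(\eps,\delta)$-admissible $Z$ has $\E\norm Z^2\le V$. Hence $V_d(\eps,\delta)$ equals both the optimal error for vector sums and the infimum of $\E\norm Z^2$ over such $Z$.
\end{lemma}

Our lower bounds therefore cover biased and data-dependent mechanisms, and any form of post-processing.

\subsection{Limitations for Small $\delta$}

Theorem~3.1 of \citet{WBP} fixes $\eps$ and a sufficiently small $\delta$. It states that additive noises with $\E\norm Z^2=d\sigma^2$ can be $(\eps,\delta_d)$-admissible only if $\liminf_d\delta_d\ge\delta$. In applications $\log(1/\delta)$ may be comparable to $d$, and then the picture is different. The following is a consequence of Section~\ref{sec:finite}.

\begin{theorem}\label{thm:joint}
Fix $\eps>0$. Let $d\to\infty$ and $\delta\to0$ at any relative rate, and put $x=(2/d)\log(1/\delta)$. Then
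\[
V_d(\eps,\delta)\sim\frac{d^2}{\eps^2}\left(1-\delta^{2/d}\right)
\qquad\text{and}\qquad
\frac{d\sigma^2}{V_d(\eps,\delta)}\sim\frac{x}{1-e^{-x}} \enspace.
\]
\end{theorem}

In this limit, the analytic Gaussian mechanism is thus asymptotically optimal if and only if $\log(1/\delta)=o(d)$.

\subsection{Limitations of Normal Approximations}

Let $U$ be uniform on the unit sphere of $\R^d$, and let $\Phi_d$ be the CDF of $\sqrt d\,U_1$. The argument of \citet{WBP} replaces $\Phi_d$ by $\Phi$ and subtracts the approximation error from $\delta$. The size of this error is classical.

\begin{lemma}\label{lem:edge}
Uniformly for $x$ in compact sets, $\Phi_d(x)=\Phi(x)+(x^3-3x)\phi(x)/(4d)+O(d^{-2})$.
\end{lemma}

A uniform bound on $|\Phi_d-\Phi|$ is therefore of no use when $\delta\ll1/d$. Even for fixed $\delta$, the error has the same order as the gap between the Gaussian mechanism and the optimum. We avoid the approximation altogether in Section~\ref{sec:finite}, and we keep its correction term in Section~\ref{sec:second}.

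\subsection{Limitations for Large $\delta$}\label{sec:large}

A second failure occurs because $g$ is not convex. Define
\[
Q(v)=\eps^2v+3-\frac1{4v} \enspace.
\]

\begin{lemma}\label{lem:shape}
We have $g'(v)=-\frac12v^{-3/2}\phi\big(\frac1{2\sqrt v}-\eps\sqrt v\big)$ and $g''(v)=-g'(v)Q(v)/(2v)$. The equation $g(v)-vg'(v)=1$ has a unique solution $v_\star>0$. If $v_0\ge v_\star$, then $Q(v_0)>0$, and the tangent $\ell$ to $g$ at $v_0$ satisfies $\ell(0)\le1$ and $\ell<g$ on $(0,\infty)\setminus\{v_0\}$.
\end{lemma}

Put $\delta_\star=g(v_\star)$ and suppose that $\delta>\delta_\star$. Add $\cN(0,v_\star I)$ with probability $\omega=(1-\delta)/(1-\delta_\star)$, and add nothing otherwise. This mechanism is $(\eps,\delta)$-DP because $\omega\delta_\star+1-\omega=\delta$. The tangent at $v_\star$ gives $g(\omega v_\star)>\ell(\omega v_\star)=\delta$, so $\omega v_\star<\sigma^2$. Gaussian noise thus loses a constant factor in every dimension. Such values of $\delta$ offer little protection, but Theorem~\ref{thm:second} will show that $\delta_\star$ is the exact boundary of first-order Gaussian optimality.

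\section{The Analytic $\ell_2$ Mechanism}\label{sec:finite}

We now derive a counterpart of Theorem~\ref{thm:BW} that depends on the dimension. Set
\[
n=d-1,\qquad \lambda=e^{\eps/n},\qquad \kappa=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(n/2)} \enspace.
\]
Let $G$ be the CDF of $U_1$, which is an incomplete beta function. A spherical cap of angle $\theta\in[0,\pi]$ has measure $A(\theta)=G(-\cos\theta)=\kappa\int_0^\theta\sin^{n-1}\psi\,d\psi$. For $1/(\lambda+1)<r<1/(\lambda-1)$, with $1/0=\infty$, define
\begin{align}
h(r)&=G\left(\frac{1-(\lambda^2-1)r^2}{2r}\right)-e^\eps\,G\left(\frac{-1-(\lambda^2-1)r^2}{2\lambda r}\right), \label{eq:h}\\
\mu(r)&=\log\frac{(\lambda+1)r+1}{(\lambda+1)r-1} \enspace. \label{eq:mu}
\end{align}
For each $v>0$ we have $h(\sqrt{dv})\to g(v)$ as $d\to\infty$.

These formulas describe a triangle with sides $1$, $r$ and $\lambda r$. Choose $y$ with $\norm y=r$ and $\norm{y+e_1}=\lambda r$. Let $\theta_1$ and $\theta_0$ be the angles that $y$ and $y+e_1$ make with the basis vector $e_1$, and put $\alpha=\theta_1-\theta_0$. Let $F(\zeta)=A(2\arctan e^\zeta)$, the CDF with density $\kappa\cosh^{-n}\zeta$. The next lemma gives two expressions for $h$. The first leads to the lower bound and the second to the mechanism.

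\begin{lemma}\label{lem:triangle}
We have
\[
h(r)=A(\theta_1)-e^\eps A(\theta_0)=\max_{\zeta\in\R}\big\{F(\zeta+\mu(r))-e^\eps F(\zeta)\big\} \enspace.
\]
The function $h$ is continuous and decreases strictly from $1$ to $0$.
\end{lemma}

The second expression is the privacy profile of a one-dimensional location family. This family controls the $\ell_2$ mechanism, as one sees by the differential method that \citet{Yang} applied to the same noise in randomized smoothing.

\begin{lemma}\label{lem:shift}
Let $Z$ have density proportional to $e^{-n\mu\norm y}$ on $\R^d$, where $\mu>0$. For all Borel $E$ and $\norm u\le1$,
\[
\Pr[Z+u\in E]\le F\big(F^{-1}(\Pr[Z\in E])+\mu\big) \enspace.
\]
\end{lemma}

For the converse we test privacy on a cone of angle $\theta_0$ with apex at the origin. Spherically symmetric noise falls in this cone with probability at most $A(\theta_0)$, whatever its radial law. After a shift by $e_1$, noise of small radius falls in it too often.

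\begin{lemma}\label{lem:cone}
Let $h(r)=\delta$, and suppose that
\begin{equation}\label{eq:cond}
\alpha<\frac\pi2\qquad\text{and}\qquad A(\theta_1)+\frac12A'(\theta_1)\tan\alpha<1 \enspace.
\end{equation}
Then every spherically symmetric $(\eps,\delta)$-admissible $Z$ has $\E\norm Z^2\ge r^2$.
\end{lemma}

Condition \eqref{eq:cond} excludes the gain from an atom at the origin that we saw in Section~\ref{sec:large}. It can be checked directly for given parameters, and it always holds in the following range.

\begin{lemma}\label{lem:range}
If $\eps\le d-1$ and $h(r)=\delta\le0.01/(1+\eps)$, then \eqref{eq:cond} holds.
\end{lemma}

Together these lemmas give the first main result.

\begin{theorem}[Analytic $\ell_2$ Mechanism]\label{thm:finite}
Let $d\ge2$, $\eps\ge0$ and $\delta\in(0,1)$, and let $r$ solve $h(r)=\delta$. Algorithm~\ref{alg} is $(\eps,\delta)$-DP, and its error is at most $C_{d,\eps}\,r^2\Delta^2$, where
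\[
C_{d,\eps}=\frac{d(d+1)}{(d-1)^2}\left(\frac{1+e^{\eps/(d-1)}}{2}\right)^2 .
\]
If $\eps\le d-1$ and $\delta\le0.01/(1+\eps)$, or more generally if \eqref{eq:cond} holds, then
\[
r^2\le V_d(\eps,\delta)\le C_{d,\eps}\,r^2 \enspace.
\]
\end{theorem}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Analytic $\ell_2$ Mechanism}\label{alg}
\KwIn{a query $f$ into $\R^d$ with sensitivity $\Delta$, parameters $\eps,\delta$, and private data $x$}
Solve $h(r)=\delta$, with $h$ as in \eqref{eq:h}\;
Draw $R$ from the Gamma law with shape $d$ and scale $\Delta/((d-1)\mu(r))$\;
Draw $U$ uniformly from the unit sphere, independently of $R$\;
Output $f(x)+RU$\;
\end{algorithm}

For $\eps\le d-1$ we have $C_{d,\eps}=1+(3+\eps)/d+O((1+\eps)^2/d^2)$. The equation for $r$ can be solved by bisection, with two evaluations of $G$ per step. Since $h$ is decreasing, rounding $r$ upwards preserves privacy.

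\section{Optimal Noise in High Dimension}\label{sec:second}

For fixed $(\eps,\delta)$, Theorem~\ref{thm:finite} leaves an additive gap of order one as $d\to\infty$. We now close this gap and remove the restriction on $\delta$. Put
\begin{equation}\label{eq:params}
v_0=\max\{\sigma^2,v_\star\},\qquad \omega=\frac{1-\delta}{1-g(v_0)},\qquad z=\eps\sqrt{v_0},\qquad q=\sqrt{Q(v_0)} \enspace.
\end{equation}
When $\delta\le\delta_\star$ we simply have $v_0=\sigma^2$ and $\omega=1$.

\paragraph{Radial tests.}
Let $t:[0,\infty)\to[0,\infty)$ be continuous, and suppose that $T(v)=v+2t(v)/d$ is strictly increasing. Define
\begin{equation}\label{eq:test}
\begin{aligned}
S&=\big\{y:\norm{y+e_1}^2/d>T(\norm y^2/d)\big\},\\
D(v)&=\Pr[\sqrt{dv}\,U\in S]-e^\eps\,\Pr[\sqrt{dv}\,U-e_1\in S] \enspace.
\end{aligned}
\end{equation}
Every spherically symmetric $(\eps,\delta)$-admissible $Z$ satisfies $\E D(\norm Z^2/d)\le\delta$. The likelihood ratio tests of the noises used below also have this form. A single expansion of $D$ therefore serves for both bounds.

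\begin{lemma}\label{lem:local}
Fix $p>0$, and let $t=t_d$ be as above for all large $d$. Suppose that $t_d$ converges in $C^1$ on a neighbourhood of $v_0$, that $t_d(v_0)=\eps v_0+O(1/d)$, and that $t_d'(v_0)\to\eps(1-p/2)$. Put $\beta=-2v_0g'(v_0)>0$ and $\eta=v/v_0-1$. Then, as $(\eta,1/d)\to(0,0)$,
\[
D(v)=g(v_0)+\beta\left(-\frac\eta2+\frac{q^2-p^2z^2}{8}\,\eta^2+\frac{(p-1)z^2-q^2/4}{d}\right)+o\left(\eta^2+\frac1d\right).
\]
\end{lemma}

\paragraph{Choosing the exponent.}
Consider noise with density proportional to $\exp(-(\norm y/b)^p)$. The exponent $p=2$ gives the Gaussian mechanism and $p=1$ gives the $\ell_2$ mechanism. Averaging Lemma~\ref{lem:local} over the radius yields the error for every exponent.

\begin{lemma}\label{lem:power}
Fix $p>0$. Over the scales $b$ for which this noise is $(\eps,g(v_0))$-admissible, the least error is
\[
v_0\left(d-\frac{(2z-q)^2}{2}+\frac{(q-pz)^2}{p}\right)+o(1) \enspace.
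\]
\end{lemma}

At $p=2$ the two corrections cancel, as Theorem~\ref{thm:BW} requires. The best exponent is $p=q/z$. This is also the value at which the coefficient of $\eta^2$ in Lemma~\ref{lem:local} changes sign. For every smaller $p$ we can bound $D$ from below by a line, and so obtain a lower bound for all radial laws at once. The two bounds meet at $p=q/z$.

\begin{theorem}[Optimal Error to Second Order]\label{thm:second}
Fix $\eps\ge0$ and $\delta\in(0,1)$. With the notation \eqref{eq:params}, as $d\to\infty$,
\[
V_d(\eps,\delta)=\omega\,v_0\left(d-\frac{(2z-q)^2}{2}\right)+o(1) \enspace.
\]
For $\eps>0$ this error is attained by adding, with probability $\omega$, the noise of Lemma~\ref{lem:power} with $p=q/z$, and adding nothing otherwise. For $\eps=0$ it is attained in the same way by letting $p\to\infty$ sufficiently slowly with $d$.
\end{theorem}

For $\delta\le\delta_\star$, the relative excess error of the analytic Gaussian mechanism is therefore $(2z-q)^2/(2d)+o(1/d)$. The coefficient vanishes only on the curve $\eps^2\sigma^2=1-1/(12\sigma^2)$. For fixed $\eps>0$, the optimal exponent tends to one as $\delta\to0$.

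\paragraph{Related work.}
The closest work is that of \citet{WBP}. Rotational averaging, tests whose threshold depends on the radius, and supporting lines of $g$ all appear in their first-order proof, and our proof of Theorem~\ref{thm:second} refines that scheme. They check the supporting-line condition numerically to obtain lower bounds on the threshold. The noises in Lemma~\ref{lem:power} belong to their spherical generalized gamma family, over which they optimize numerically. What is new here is the finite-dimensional lower bound with its matching calibration, the second-order term, the optimal exponent, and the optimal error above $\delta_\star$.

The $\ell_2$ mechanism is a $K$-norm mechanism \citep{HT}. \citet{JKY} bound its privacy profile by Riemann sums over spherical caps. Lemma~\ref{lem:shift} is a shift inequality in the sense of \citet{Bobkov}, and the computation behind it is essentially that of \citet{Yang}. Lemma~\ref{lem:reduce} is a Hunt--Stein argument; reductions of this kind were used in privacy by \citet{BDKT} and \citet{GV}. We include proofs of both lemmas for completeness.

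\citet{SU} proved lower bounds for marginals that interpolate between pure and approximate DP up to constant factors. \citet{NT} showed that Gaussian noise is nearly optimal for unbiased mean estimation, and \citet{DSZ} proved a central limit theorem for the privacy of a class of high-dimensional noises. For scalar queries, which we do not treat, improvements on Gaussian noise include those of \citet{GDGK}, who use an atom at the origin for $(0,\delta)$-DP, and of \citet{LSW}.

\section{Numerical Examples}\label{sec:num}

The values below come from substituting $\eps=1$ into the formulas. No proof depends on them.

The factor $C_{d,1}$ is below $1.53$ for $d=10$, below $1.042$ for $d=100$, and below $1.005$ for $d=1000$. These bounds on the suboptimality of Algorithm~\ref{alg} hold for all $\delta\le0.005$.

For $\delta=10^{-5}$ we have $\sigma=z\approx3.73$ and $q\approx4.11$. The optimal exponent is about $1.10$, and the optimal error is about $\sigma^2(d-5.6)$ for large $d$. In the limit, the exactly calibrated $\ell_2$ mechanism exceeds the optimum by about $0.14\,\sigma^2$. The threshold is $\delta_\star\approx0.65$, in agreement with the numerical lower bound $0.649$ of \citet{WBP}.

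\section{Conclusion and Discussion}

The Balle--Wang equation is the limit of a family of equations, one for each dimension, which govern the error of all private mechanisms up to the factor $C_{d,\eps}$. For fixed privacy parameters, tuning one exponent (and adding an atom when $\delta>\delta_\star$) brings the error within $o(1)$ of the optimum.

We have not found the exact optimum in a fixed dimension, and $C_{d,\eps}$ is far from one when $d$ is very small or $\eps$ is comparable to $d$. Our lower bounds are worst-case over datasets of unbounded size, so they leave room for the gains that denoising offers under prior information \citep{BW}. They also concern a single release. The best exponent under composition remains to be determined.

\appendix

\section{Proofs}\label{app:proofs}

The proofs follow the order of the text, except that Theorem~\ref{thm:joint} is proved after Theorem~\ref{thm:finite}, on which it depends.

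\subsection{Proofs from Section~\ref{sec:limits}}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $f$ be the vector sum query and $M$ the mechanism. Let $u_1,u_2,\dots$ be dense in the unit ball. For a vector $k$ of $N$ positive integers, let $x_k$ contain $k_i$ copies of $u_i$ for each $i\le N$, and put $Y_k=M(x_k)-f(x_k)$. The inputs $x_{k+e_i}$ and $x_k$ are neighbours whose sums differ by $u_i$. Hence, for every measurable $\psi:\R^d\to[0,1]$,
\[
\E\psi(Y_{k+e_i}+u_i)\le e^\eps\,\E\psi(Y_k)+\delta \enspace.
\]
Let $Z_N=Y_k$ with $k$ uniform on $\{1,\dots,N\}^N$. The laws of $k$ and $k+e_i$ are at total variation distance $1/N$, so
\[
\E\psi(Z_N+u_i)\le e^\eps\,\E\psi(Z_N)+\delta+1/N\qquad(i\le N) \enspace.
\]

Since $\E\norm{Z_N}^2\le V$, a subsequence converges in law to some $Z$ with $\E\norm Z^2\le V$. For continuous $\psi$ we obtain $\E\psi(Z+u)\le e^\eps\,\E\psi(Z)+\delta$, first for $u=u_i$ and then for all $\norm u\le1$ by dominated convergence. The indicator of a Borel set can be approximated by continuous $[0,1]$-valued functions in $L^1$ of the sum of the laws of $Z$ and $Z+u$. Thus $Z$ is admissible.

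Rotations and mixtures preserve admissibility. Applying an independent uniformly random orthogonal matrix makes $Z$ spherically symmetric without changing its norm. The last assertion follows because an admissible noise can be added to any query.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
The density of $\sqrt d\,U_1$ is $\kappa d^{-1/2}(1-x^2/d)^{(d-3)/2}$ for $x^2<d$, with $\kappa$ as in Section~\ref{sec:finite}. Stirling's formula gives $\kappa d^{-1/2}=(2\pi)^{-1/2}(1-3/(4d)+O(d^{-2}))$. On compact sets the density is therefore
\[
\phi(x)\left(1-\frac{x^4-6x^2+3}{4d}\right)+O(d^{-2}) \enspace.
\]
Integrate from $0$, where $\Phi_d(0)=\Phi(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Let $a_\pm=\pm1/(2\sqrt v)-\eps\sqrt v$. Then $e^\eps\phi(a_-)=\phi(a_+)$, so $g'=\phi(a_+)(a_+-a_-)'$. This is the first formula, and its logarithmic derivative gives the second.

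The function $Q$ is strictly increasing and has one zero $v_I$. So $g$ is strictly concave on $[0,v_I]$ and strictly convex on $[v_I,\infty)$. The intercept $J(v)=g(v)-vg'(v)$ satisfies $J(0+)=1$, $J(\infty)=0$ and $J'=-vg''$. It increases up to $v_I$ and then decreases, so it equals one at exactly one point $v_\star$, and $v_\star>v_I$.

For $v_0\ge v_\star$ we get $Q(v_0)>0$ and $\ell(0)=J(v_0)\le1$. Strict convexity gives $g>\ell$ on $[v_I,\infty)\setminus\{v_0\}$. On $[0,v_I]$ the function $g-\ell$ is concave, nonnegative at $0$ and positive at $v_I$. It is therefore positive on $(0,v_I]$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:finite}}

Write $c_i=\cos\theta_i$ and $s_i=\sin\theta_i$. The triangle with vertices $0$, $-e_1$ and $y$ is nondegenerate, and its angle at $y$ is $\alpha$. The laws of cosines and sines give
\begin{equation}\label{eq:tri}
c_0=\frac{(\lambda^2-1)r^2+1}{2\lambda r},\qquad c_1=\frac{(\lambda^2-1)r^2-1}{2r},\qquad s_1=\lambda s_0,\qquad s_0=r\sin\alpha \enspace.
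\end{equation}
In particular $0<\theta_0<\theta_1<\pi$, $\theta_0<\pi/2$ and $c_0\ge|c_1|$. Log-convexity of the Gamma function gives
\begin{equation}\label{eq:kappa}
\frac14<\frac{n}{\sqrt{2\pi d}}\le\kappa\le\sqrt{\frac n{2\pi}} \enspace.
\end{equation}
Under the substitution $\zeta=\log\tan(\theta/2)$ we have $\sin\theta=1/\cosh\zeta$, $\cos\theta=-\tanh\zeta$, $F(\zeta)=A(\theta)$ and $F'(\zeta)=\kappa\sin^n\theta$.

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
The first identity follows from \eqref{eq:tri}. Let $\zeta_i=\log\tan(\theta_i/2)$. Then
\[
e^{\zeta_1-\zeta_0}=\frac{s_1(1+c_0)}{s_0(1+c_1)}=\frac{(\lambda r+1)^2-r^2}{\lambda^2r^2-(r-1)^2}=e^{\mu(r)} \enspace,
\]
and $F'(\zeta_1)=\lambda^nF'(\zeta_0)=e^\eps F'(\zeta_0)$. Since $F'$ is strictly log-concave, the ratio $F'(\zeta+\mu)/F'(\zeta)$ is strictly decreasing in $\zeta$. Hence $F(\zeta+\mu)-e^\eps F(\zeta)$ is maximal at $\zeta_0$, which proves the second identity.

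Continuity of $h$ is clear from \eqref{eq:h}. It is strictly decreasing because $\mu$ is, and the maximum is attained. As $r\downarrow1/(\lambda+1)$ we have $(c_0,c_1)\to(1,-1)$, so $h\to1$. At the other endpoint $(c_0,c_1)$ tends to $(1,1)$ if $\eps>0$ and to $(0,0)$ if $\eps=0$. In both cases $h\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The claim is trivial if $E$ or its complement is Lebesgue null. Otherwise $P(t)=\Pr[Z+tu\in E]$ lies in $(0,1)$. The density of $Z$ has an integrable weak gradient, so $P$ is continuously differentiable, with
\[
P'(t)=n\mu\,\E\big[\langle u,Z/\norm Z\rangle\,\one\{Z+tu\in E\}\big] \enspace.
\]
The direction $Z/\norm Z$ is uniform. Among events of probability $P(t)=A(\theta)$, the expectation is largest for the event that this direction lies in the cap of angle $\theta$ about $u$. Thus
\[
P'(t)\le n\mu\kappa\int_0^\theta\cos\psi\,\sin^{n-1}\psi\,d\psi=\mu\kappa\sin^n\theta=\mu\,F'\big(F^{-1}(P(t))\big) \enspace.
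\]
So $F^{-1}(P(t))$ has derivative at most $\mu$. Integrate over $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Write $Z=RU$ with $R\ge0$ independent of $U$. Let $\mathcal C$ be the set of nonzero vectors at angle at most $\theta_0$ from $e_1$. Then $\Pr[Z\in\mathcal C]\le A(\theta_0)$. Extend $A$ by $0$ to the left of $0$ and by $1$ to the right of $\pi$. Define $K(0)=1$ and
\[
K(v)=A\big(\theta_1+(v^{-1/2}-1)\tan\alpha\big),\qquad v>0 \enspace.
\]

We first show that
\begin{equation}\label{eq:K}
\Pr[\rho U+e_1\in\mathcal C]\ge K(\rho^2/r^2)\qquad\text{for all }\rho\ge0 \enspace.
\end{equation}
Let $\psi$ be the angle between $U$ and $e_1$. Outside a null event, $\rho U+e_1\in\mathcal C$ exactly when $\rho c_0\sin\psi\le s_0(\rho\cos\psi+1)$. By \eqref{eq:tri}, this says that $\rho\sin(\psi-\theta_0)\le r\sin\alpha$. If $\rho\le r\sin\alpha$, it always holds. Otherwise it holds whenever $\psi\le\theta_0+\arcsin((r/\rho)\sin\alpha)$. Convexity of $\arcsin$ on $[0,1]$ gives
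\[
\arcsin\big((r/\rho)\sin\alpha\big)\ge\alpha+(r/\rho-1)\tan\alpha \enspace,
\]
and \eqref{eq:K} follows.

Next we show that $K$ lies above its tangent at $1$. Put $B=A'(\theta_1)\tan\alpha>0$ and
\[
N(v)=K(v)-A(\theta_1)+\frac B2(v-1) \enspace.
\]
The function $K$ is Lipschitz, and except at two points at most, $-K'(v)$ equals
\[
k(v)=\frac{\tan\alpha}{2}\,x^3A'\big(\theta_1+(x-1)\tan\alpha\big),\qquad x=v^{-1/2} \enspace.
\]
Here $A'=\kappa\sin^{n-1}\cdot\one_{(0,\pi)}$ is log-concave. So $k$ is log-concave as a function of $x$, and its superlevel sets in $v$ are intervals. We have $k(1)=B/2$, $N'=k(1)-k$ and $N(1)=0$, while $N(0)>0$ by \eqref{eq:cond}.

It follows that $k(v')>k(1)$ for some $v'<1$. This forces $k\le k(1)$ on $[1,\infty)$, so $N\ge0$ there. Within $(0,1]$, the set $\{k\ge k(1)\}$ is an interval ending at $1$. So on $[0,1]$ the function $N$ is first nondecreasing and then nonincreasing, and $N\ge\min\{N(0),N(1)\}=0$.

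Admissibility, \eqref{eq:K} and $N\ge0$ now give
\[
\delta\ge\E K(R^2/r^2)-e^\eps A(\theta_0)\ge h(r)-\frac B2\left(\frac{\E R^2}{r^2}-1\right).
\]
Since $h(r)=\delta$, we conclude that $\E R^2\ge r^2$.
\end{proof}

Lemma~\ref{lem:range} and Theorem~\ref{thm:joint} both use the following estimates.

\begin{lemma}\label{lem:mills}
Let $h(r)=\delta$, $w=s_1^n$ and $L=\log(1/w)$. Then $nc_0^2\le2(\eps+L)$ and
\begin{equation}\label{eq:mills}
\delta\ge\frac{\kappa w\,(c_0-c_1)}{12(1+\eps+L)} \enspace.
\end{equation}
If $\theta_1\le\pi/2$, then $A(\theta_1)\le w/2$. If $\theta_1>\pi/2$, then $A(\theta_1)\le(1+\delta)/2$ and $w\ge1-\delta$.
\end{lemma}

\begin{proof}
First, $nc_0^2\le-n\log s_0^2=2(\eps+L)$. For $|c|<1$ let $m(c)=\int_0^\infty(\cosh s+c\sinh s)^{-n}\,ds$. The identity $F(\zeta)=\int_0^\infty F'(\zeta-s)\,ds$ gives $A(\theta)=\kappa\sin^n\theta\;m(\cos\theta)$. Hence
\[
\delta=\kappa w\,\big(m(c_1)-m(c_0)\big) \enspace.
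\]
For $c\le c_0$ and $s\ge0$ we have $\cosh s+c\sinh s\le(1+c_0\tanh s)\cosh s\le e^{c_0s+s^2/2}$. With $x=\sqrt d\,c_0$, this yields
\[
-m'(c)=n\int_0^\infty\frac{\sinh s\,ds}{(\cosh s+c\sinh s)^{d}}\ge\frac nd\int_0^\infty te^{-t^2/2}e^{-xt}\,dt\ge\frac{n}{d(1+x)^2} \enspace.
\]
For the last step, note that $te^{-t^2/2}-te^{-t}$ integrates to zero and that its product with $e^{-xt}-e^{-2x}$ is nonnegative. By Cauchy--Schwarz,
\[
(1+x)^2\le\frac dn\Big(1+\sqrt{2(\eps+L)}\Big)^2\le\frac{3d}{n}(1+\eps+L) \enspace.
\]
Since $n/d\ge1/2$, we obtain \eqref{eq:mills}.

As $m$ is decreasing and $\kappa m(0)=1/2$, we have $A(\theta)\le\frac12\sin^n\theta$ for $\theta\le\pi/2$. If $\theta_1>\pi/2$, then $c_0\ge-c_1$ gives
\[
\delta\ge\kappa w\big(m(c_1)-m(-c_1)\big)=2A(\theta_1)-1=1-2A(\pi-\theta_1)\ge1-w \enspace. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Lemma~\ref{lem:mills} gives $A(\theta_1)\le0.505$. It is therefore enough to show that $\alpha<\pi/2$ and that $B=\kappa s_1^{n-1}\tan\alpha$ is less than $0.99$. Since $c_0-c_1=(s_0+s_1)\tan(\alpha/2)$, inequality \eqref{eq:mills} and the bound on $\delta$ imply
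\begin{equation}\label{eq:small}
\kappa s_1^{n+1}\tan(\alpha/2)\le0.12\left(1+\frac L{1+\eps}\right).
\end{equation}

Suppose first that $\theta_1>\pi/2$. Then $s_1\ge w\ge0.99$ and $L\le0.011$, so \eqref{eq:small} gives $\kappa\tan(\alpha/2)\le1/8$. By \eqref{eq:kappa}, $\tan(\alpha/2)\le1/2$. Hence $\alpha<\pi/2$ and $B\le\kappa\tan\alpha\le\frac83\kappa\tan(\alpha/2)\le1/3$.

Suppose now that $\theta_1\le\pi/2$. Expanding $s_0=\sin(\theta_1-\alpha)$ gives
\[
\cos\alpha-(c_1/s_1)\sin\alpha=1/\lambda \enspace.
\]
Thus $\cos\alpha\ge1/\lambda\ge1/e$, and $\alpha<\pi/2$. The same identity gives $c_1\tan\alpha\le s_1(1-1/\lambda)\le s_1\eps/n$. By \eqref{eq:kappa}, $Bc_1\le w\eps/\sqrt{2\pi n}$. Bernoulli's inequality gives $nc_1^2\ge1-w^2$, so
\[
B^2(1-w^2)\le\frac{w^2\eps^2}{2\pi} \enspace.
\]
Assume that $B\ge0.99$. Then $w^{-2}\le1+\eps^2/6$. Since $\log(1+x^2)\le x$ for $x\ge0$, we get $L\le\eps/4$, and so $s_1^2=e^{-2L/n}\ge e^{-1/2}$. Using $\tan\alpha=(1+1/\cos\alpha)\tan(\alpha/2)$ and \eqref{eq:small}, we find
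\[
B\le(1+e)\cdot e^{1/2}\cdot0.15<0.93 \enspace,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By scaling, take $\Delta=1$. The noise in Algorithm~\ref{alg} has density proportional to $e^{-n\mu\norm y}$ with $\mu=\mu(r)$. It is $(\eps,h(r))$-admissible by Lemmas~\ref{lem:triangle} and~\ref{lem:shift}. Its error is $d(d+1)/(n\mu)^2$, and
\[
\mu=2\operatorname{artanh}\frac1{(\lambda+1)r}\ge\frac2{(\lambda+1)r} \enspace.
\]
This proves the upper bound. The lower bound follows from Lemmas~\ref{lem:reduce}, \ref{lem:cone} and~\ref{lem:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Theorem~\ref{thm:finite} gives $V_d\sim r^2$, so we estimate $r$. Since $\eps>0$, we have $c_0>|c_1|$ and
\[
c_0-c_1\ge\frac{c_0^2-c_1^2}{2c_0}=\frac{s_1^2(1-\lambda^{-2})}{2c_0} \enspace.
\]
Insert this in \eqref{eq:mills}, and use \eqref{eq:kappa}, $nc_0^2\le2(\eps+L)$ and $1-\lambda^{-2}\sim2\eps/n$. For some constant $c(\eps)>0$,
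\[
\delta\ge c(\eps)\,e^{-(1+2/n)L}(1+L)^{-3/2} \enspace.
\]
Hence $L\to\infty$. By Lemma~\ref{lem:mills}, eventually $\theta_1\le\pi/2$ and $\delta\le A(\theta_1)\le e^{-L}$. The two bounds on $\delta$ give $L\sim\log(1/\delta)$.

For $a,s>0$, the ratio $(1-e^{-as})/(1-e^{-s})$ lies between $1$ and $a$. Therefore
\[
c_1^2=1-e^{-2L/n}\sim1-\delta^{2/d} \enspace.
\]
Moreover $nc_1^2\ge\min\{n/2,L\}\to\infty$, while $0\le c_0^2-c_1^2\le2\eps/n$. So $c_0\sim c_1$. By \eqref{eq:tri}, $(\lambda^2-1)r=\lambda c_0+c_1$, and thus $r\sim dc_1/\eps$. This is the first claim.

Lemma~\ref{lem:shape} gives $\delta=\int_0^{1/\sigma}\phi(\tau/2-\eps/\tau)\,d\tau$. As $\delta\to0$ we have $\sigma\to\infty$, and the integrand is eventually increasing on this interval. Bound the integral from above by using the right endpoint, and from below by restricting to $[a/\sigma,1/\sigma]$ with $a<1$ close to one. This gives $\log(1/\delta)\sim\eps^2\sigma^2/2$. Hence $d\sigma^2\sim d^2x/\eps^2$, which proves the second claim.
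\end{proof}

\subsection{Proofs from Section~\ref{sec:second}}

In this subsection constants may depend on $\eps$, $\delta$ and $p$. Let $\norm y^2=dv>0$, and suppose that $v=T(v_-)$ for some $v_-\ge0$. Then $y\in S$ if and only if $y_1>t(v)-1/2$. Also, $y-e_1\in S$ if and only if $\norm{y-e_1}^2<dv_-$, that is, $y_1>t(v_-)+1/2$. Therefore
\begin{equation}\label{eq:D}
D(v)=\Phi_d\left(\frac{1/2-t(v)}{\sqrt v}\right)-e^\eps\,\Phi_d\left(\frac{-1/2-t(v_-)}{\sqrt v}\right),\qquad v-v_-=\frac{2t(v_-)}d \enspace.
\end{equation}
We compare this with
\[
\Psi(v,s)=\Phi\left(\frac{1/2-s}{\sqrt v}\right)-e^\eps\,\Phi\left(\frac{-1/2-s}{\sqrt v}\right).
\]
We have $\Psi(v,\eps v)=g(v)$ and $\partial_s\Psi=v^{-1/2}\phi\big((1/2-s)/\sqrt v\big)\big(e^{\eps-s/v}-1\big)$. So $\partial_s\Psi(v,\eps v)=0$ for every $v$, and $\partial_s^2\Psi(v_0,\eps v_0)=-\beta/v_0$. Taylor's theorem and Lemma~\ref{lem:shape} give, as $(v,s)\to(v_0,\eps v_0)$,
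\begin{equation}\label{eq:Psi}
\Psi(v,s)=g(v_0)-\frac\beta2\eta+\frac{\beta q^2}8\eta^2-\frac{\beta}{2v_0}(s-\eps v)^2+o\big(\eta^2+(s-\eps v)^2\big) \enspace.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Near $v_0$ we have $T(v)=v+O(1/d)$. So for large $d$ the point $v_-$ exists and equals $v-O(1/d)$. The hypotheses give $t_d(v)-\eps v=-p\eps v_0\eta/2+o(|\eta|)+O(1/d)$. By \eqref{eq:Psi},
\[
\Psi(v,t_d(v))=g(v_0)-\frac\beta2\eta+\frac{\beta(q^2-p^2z^2)}{8}\eta^2+o(\eta^2+1/d) \enspace.
\]
Two changes turn this expression into \eqref{eq:D}. The arguments of the CDFs tend to $a_\pm=\pm1/(2\sqrt{v_0})-z$, and $\phi(a_+)=e^\eps\phi(a_-)=\beta\sqrt{v_0}$.

First replace $t_d(v)$ by $t_d(v_-)$ in the second term. By the mean value theorem,
\[
t_d(v)-t_d(v_-)=\eps\left(1-\frac p2\right)\frac{2\eps v_0}{d}+o(1/d)=\frac{(2-p)z^2}{d}+o(1/d) \enspace.
\]
This change therefore adds $\beta(p-2)z^2/d+o(1/d)$.

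Then replace $\Phi$ by $\Phi_d$. By Lemma~\ref{lem:edge}, up to $o(1/d)$ this adds
\[
\frac{\beta\sqrt{v_0}}{4d}\big(a_+^3-a_-^3-3(a_+-a_-)\big)=\frac\beta{4d}\left(3z^2+\frac1{4v_0}-3\right)=\frac\beta d\left(z^2-\frac{q^2}4\right).
\]
Summing the contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $Z$ be the noise, $\varrho$ its density, and $W=\norm Z^2/d$. Parametrize the scale by $\bar v$, so that
\[
\varrho(y)\propto\exp\left(-\frac dp\left(\frac{\norm y^2}{d\bar v}\right)^{p/2}\right).
\]
Then $(d/p)(W/\bar v)^{p/2}$ has the Gamma law with shape $d/p$ and scale one. For each fixed $j\ge0$, Stirling's formula gives
\[
\E(W/\bar v)^j=\frac{\Gamma((d+2j)/p)}{(d/p)^{2j/p}\,\Gamma(d/p)}=1+\frac{j(2j-p)}{pd}+O(d^{-2}) \enspace.
\]
Fix $\xi\in\R$ and choose $\bar v$ so that $\E W=v_0(1+\xi/d)$. Then $\bar v=v_0+O(1/d)$, and $\eta=W/v_0-1$ satisfies
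\begin{equation}\label{eq:moments}
\E\eta=\frac\xi d,\qquad\E\eta^2=\frac4{pd}+O(d^{-2}),\qquad\E\eta^4=O(d^{-2}) \enspace.
\end{equation}
The last estimate holds because the $1/d$ term of $\E(W/v_0)^j$ is quadratic in $j$, so its fourth difference vanishes.

For a shift $u$,
\[
\sup_E\big\{\Pr[Z\in E]-e^\eps\,\Pr[Z-u\in E]\big\}=1-\int\min\{\varrho(y),e^\eps\varrho(y+u)\}\,dy \enspace.
\]
Each nonempty superlevel set of the minimum is an intersection of two balls, with radii independent of $u$ and centres at distance $\norm u$. Its volume is nonincreasing in $\norm u$. Hence $u=e_1$ is a worst shift. The supremum is then attained on $\{y:\varrho(y)>e^\eps\varrho(y+e_1)\}$, which is the set $S$ in \eqref{eq:test} for
\[
T(v)=\big(v^{p/2}+p\eps\bar v^{p/2}/d\big)^{2/p} \enspace.
\]
Thus $Z$ is $(\eps,g(v_0))$-admissible if and only if $\E D(W)\le g(v_0)$.

The corresponding function is $t_d(v)=\eps v_0^{p/2}v^{1-p/2}+O(1/d)$ in $C^1$ near $v_0$, so Lemma~\ref{lem:local} applies. Given $\iota>0$, there is $\gamma>0$ such that its remainder is at most $\iota(\eta^2+1/d)$ in absolute value for $|\eta|\le\gamma$ and large $d$. For $|\eta|>\gamma$ the remainder is at most $C_\gamma\eta^4$, because $|D|\le e^\eps$. By \eqref{eq:moments}, its expectation is $o(1/d)$. Consequently
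\[
\E D(W)=g(v_0)+\frac\beta{2d}(\xi_p-\xi)+o(1/d) \enspace,
\]
where
\[
\xi_p=\frac{q^2-p^2z^2}{p}+2(p-1)z^2-\frac{q^2}2=\frac{(q-pz)^2}p-\frac{(2z-q)^2}2 \enspace.
\]
For large $d$, the noise is therefore admissible if $\xi>\xi_p$ and is not admissible if $\xi<\xi_p$. Enlarging the scale preserves admissibility, and $\E\norm Z^2=v_0(d+\xi)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\emph{Upper bound.} Use an $(\eps,g(v_0))$-admissible noise with probability $\omega$, and zero otherwise. The mixture is $(\eps,\delta)$-admissible because $\omega g(v_0)+1-\omega=\delta$, and the error is multiplied by $\omega$. If $z>0$, apply Lemma~\ref{lem:power} with $p=q/z$. If $z=0$, the extra term $q^2/p$ tends to zero as $p\to\infty$, and a diagonal choice $p=p_d$ gives the claim.

\emph{Choice of test for the lower bound.} Fix $p>0$ with $pz<q$. Let $\chi:\R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to one near $0$. For a small $\gamma\in(0,v_0)$, put
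\[
t(v)=\eps v-\frac{p\eps}2\,(v-v_0)\,\chi\left(\frac{v-v_0}\gamma\right).
\]
If $\gamma$ is small enough, $t$ is nonnegative. It is Lipschitz and $t(0)=0$. So for large $d$ the map $T$ is an increasing bijection of $[0,\infty)$, and \eqref{eq:D} holds for all $v>0$. The hypotheses of Lemma~\ref{lem:local} also hold.

Let $\ell(v)=g(v_0)-\beta\eta/2$ be the tangent to $g$ at $v_0$. Whatever $\gamma$ is, $|t(v)-\eps v|\le p\eps v_0|\eta|/2$. Hence \eqref{eq:Psi} gives
\[
\Psi(v,t(v))-\ell(v)\ge\frac{\beta(q^2-p^2z^2)}8\eta^2-o(\eta^2) \enspace,
\]
uniformly in $\gamma$. Fix $\gamma$ so small that the right side is positive for $0<|v-v_0|\le\gamma$. For $|v-v_0|>\gamma$ we have $\Psi(v,t(v))=g(v)$. By Lemma~\ref{lem:shape},
\begin{equation}\label{eq:strict}
\Psi(v,t(v))>\ell(v)\qquad\text{for all }v\in(0,\infty)\setminus\{v_0\} \enspace.
\end{equation}

\emph{A linear minorant.} Fix any $k<(p-1)z^2-q^2/4$. The right side is at most $-(2z-q)^2/4$, so $k<0$. We claim that, for all large $d$,
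\begin{equation}\label{eq:minorant}
D(v)\ge\ell(v)+\frac{\beta k}{d}\cdot\frac v{v_0}\qquad\text{for all }v\ge0 \enspace.
\end{equation}
On a sufficiently small open neighbourhood of $v_0$, independent of $d$, this follows from Lemma~\ref{lem:local}. Indeed, the coefficient of $\eta^2$ there is positive, and the coefficient of $1/d$ exceeds $\beta k$. Elsewhere it suffices to prove $D\ge\ell$, which we do in three regions.
\begin{itemize}
\item For $v$ above a fixed constant, $\ell(v)\le-e^\eps\le D(v)$.
\item At the origin $D(0)=1\ge\ell(0)$, since $0\in S$ and $-e_1\notin S$. For small $v>0$ we have $t(v)\le1/4$ and $t(v_-)\ge0$. Since $\E(\sqrt d\,U_1)^4\le3$, Markov's inequality in \eqref{eq:D} gives $D(v)\ge1-Cv^2$, with $C$ independent of $d$. As $\ell(v)\le1-\beta v/(2v_0)$, we get $D\ge\ell$ on a fixed neighbourhood of $0$.
\item The remaining values lie in a compact subset of $(0,\infty)\setminus\{v_0\}$. There $D(v)\to\Psi(v,t(v))$ uniformly, by \eqref{eq:D} and Lemma~\ref{lem:edge}. So \eqref{eq:strict} gives $D\ge\ell$ for large $d$.
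\end{itemize}
This proves \eqref{eq:minorant}.

\emph{Conclusion.} Let $Z$ be spherically symmetric and $(\eps,\delta)$-admissible, with finite second moment. Put $W=\norm Z^2/d$. Taking expectations in \eqref{eq:minorant},
\[
\delta\ge\E D(W)\ge\ell(0)-\frac\beta2\left(1-\frac{2k}d\right)\frac{\E W}{v_0} \enspace.
\]
We have $\beta/2=\ell(0)-g(v_0)$, and either $g(v_0)=\delta$ or $\ell(0)=1$. In both cases $\ell(0)-\delta=\omega\beta/2$. Therefore
\[
\E\norm Z^2\ge\frac{\omega v_0d}{1-2k/d}\ge\omega v_0(d+2k) \enspace.
\]
The threshold on $d$ does not depend on $Z$, so Lemma~\ref{lem:reduce} gives $\liminf_d(V_d-\omega v_0d)\ge2\omega v_0k$. Let $k$ increase to $(p-1)z^2-q^2/4$ and then, if $z>0$, let $p$ increase to $q/z$. In either case $2k$ tends to $-(2z-q)^2/2$, which matches the upper bound.
\end{proof}

\end{document}
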